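\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Singularly perturbed integer programs and random lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal value of a linear program whose data are rational functions of a small parameter $\ve$ has a limit as $\ve\downarrow0$, and the theory of singular perturbations identifies it through a limiting program. With integer variables the limit can fail to exist, and we show that its existence is undecidable. We prove that a limit \emph{law} always exists, provided the rational functions have rational coefficients: if $\ve$ is uniform on $(0,\delta)$, the optimal value converges in distribution on the extended real line as $\delta\downarrow0$. No rank, Slater or boundedness condition is needed. When the optimal values are bounded, the law is that of the value of a limiting program over random lattices, which does not involve $\ve$. A single irrational coefficient can destroy the convergence. We apply the result to Markov decision processes with rounded values.
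\end{abstract}

\section{Introduction}

Linear programs with a small parameter in the constraint matrix have been studied since Jeroslow \cite{J73}. Their feasible sets may jump at $\ve=0$, and the aim of the theory is then to find a parameter-free program that describes the limit. Pervozvanskii and Gaitsgori \cite{PG88} did so for jumps caused by a loss of rank, and Avrachenkov, Burachik, Filar and Gaitsgory \cite{ABFG} for jumps caused by the failure of the Slater condition. Avrachenkov, Filar, Gaitsgory and Stillman \cite{AFGS} allowed unbounded feasible sets. They could thus confirm a conjecture of Altman: the Hordijk--Kallenberg program \cite{HK79} for long-run average Markov decision processes (MDPs) is the limiting program of the discounted one.

We ask what the limiting program is when some variables must be integers. If these variables stay bounded, the problem splits into finitely many linear programs. The difficulty arises when they grow like powers of $1/\ve$, as discounted values do. Two cases are well understood. For a fixed matrix and a growing right-hand side there is Gomory's asymptotic periodicity theorem \cite{G65}. For pure integer programs whose data are polynomials in an \emph{integer} parameter $1/\ve$, optimal values and numbers of feasible points are eventually quasi-polynomial; see Chen, Li and Sam \cite{CLS}, Calegari and Walker \cite{CW}, Shen \cite{Shen}, and Bogart, Goodrick and Woods \cite{BGW}. A perturbation parameter is a real number, however, and the values $\ve=1/k$ can be quite unrepresentative (Example~\ref{ex:farey}). We know of no general result for a matrix depending on a real parameter.

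In this paper we settle that case for mixed-integer programs whose data are rational functions of one parameter with rational coefficients. The optimal value has a limit law. So has every linear image of the feasible set, observed in a bounded window, and its law is described by finitely many fixed polytopes and a tuple of random lattices (Theorem~\ref{T:main}). Without integer variables the lattices are trivial and the limit is deterministic. In general, Haar-random lattices of every dimension occur, the rationality of the coefficients cannot be dropped, and the existence of an ordinary limit is undecidable (Section~\ref{S:sharp}). For MDPs with fixed rational data and values rounded up to integers, the limiting program is the Hordijk--Kallenberg program with integer bias variables (Section~\ref{S:mdp}).

The proof uses two results from homogeneous dynamics. One is the non-divergence estimate of Kleinbock and Margulis \cite{KM}, in the form due to Kleinbock \cite{K08}. The other is the equidistribution theorem of Bersudsky, Shah and Xing \cite{BSX}, which extends work of Ratner \cite{R91} and Shah \cite{S94}. Random lattices have appeared before as limits in integer programming with random data, notably in Marklof's work on Frobenius numbers \cite{M10}. Equidistribution does not apply directly here. The lattices may collapse in some directions and diverge in others, and with positive probability they touch the boundary of the limiting polytope. Most of the proof deals with these two singularities. We give neither a rate of convergence nor an algorithm for evaluating the limit law.

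\section{General perturbed integer programming problem}

Fix $I\subset\{1,\dots,n\}$ and consider, for small $\ve>0$, the problem
\begin{equation}\label{P}
\begin{array}{c}
\sup\ \ip{c(\ve)}{x}\\[2pt]
\text{s.t. } A(\ve)x=b(\ve),\quad x\ge0,\quad x_j\in\Z\ \ \forall j\in I .
\end{array}
\end{equation}
We write $\theta(\ve)$ for its feasible set and $F^*(\ve)\in[-\infty,+\infty]$ for its value, with $\sup\emptyset=-\infty$. Inequalities and free variables can be accommodated in the usual way. The setting of \cite{AFGS} is $I=\emptyset$ with data affine in $\ve$. Rational dependence on $\ve$ reduces to affine dependence: one makes the objective a variable, clears denominators, and introduces chains of continuous variables $x^{(k+1)}=\ve x^{(k)}$.

Feasible points may be large, so we observe them through an $s\times n$ matrix $C(\ve)$ and a window $\mathcal W=[-M,M]^s$, with $M>0$ rational:
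\[
Y(\ve):=\cl\big(\{C(\ve)x : x\in\theta(\ve)\}\cap\mathcal W\big).
\]
The closed subsets of $\mathcal W$ form a compact metric space for the Hausdorff distance, with $\emptyset$ as an isolated point. Convergence in this space is Kuratowski convergence, that is, equality of the lower and upper limits.

\medskip
\noindent\textbf{Assumption $(H_\Q)$:} \emph{The entries of $A,b,c,C$ belong to $\Q(\ve)$.}

\medskip
\noindent\textbf{Assumption $(H_b)$:} \emph{There is a constant that bounds $|F^*(\ve)|$ for all small $\ve$ with $\theta(\ve)\ne\emptyset$.}

\begin{definition}
A Borel function $\Phi(\ve)$ with values in a metric space has the \emph{limit law} $\nu$ if its distribution, for $\ve$ uniform on $(0,\delta)$, converges weakly to $\nu$ as $\delta\downarrow0$.
\end{definition}

Let $\mathcal G=\prod_{k=1}^K\SL_{d_k}(\R)$ and $\Gamma=\prod_{k=1}^K\SL_{d_k}(\Z)$. A point of $\mathcal G/\Gamma$ is a tuple $(\Lambda_1,\dots,\Lambda_K)$ of lattices of covolume one. A probability measure on $\mathcal G/\Gamma$ is \emph{homogeneous} if it has the form $g_0\mu_L$. Here $g_0\in\mathcal G$, $L$ is a closed connected subgroup whose orbit $L\Gamma/\Gamma$ is closed, and $\mu_L$ is an $L$-invariant probability measure on this orbit.

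\begin{definition}\label{D:lim}
A \emph{random lattice program} consists of rational polytopes $\Pi_k\subset\R^{d_k}\times\mathcal W$, $k=1,\dots,K$, and a random tuple $(\Lambda_1,\dots,\Lambda_K)$ with a homogeneous law. If $D_k$ is the projection of $\Pi_k$ to $\R^{d_k}$, its feasible set is
\begin{equation}\label{Yinf}
Y_\infty:=\bigcup_{k=1}^K\{y : (\xi,y)\in\Pi_k\text{ for some }\xi\in\Lambda_k\cap\ri D_k\}.
\end{equation}
Here $\ri$ denotes the relative interior, and $K=0$ is allowed.
\end{definition}

Thus $Y_\infty$ is a random finite union of polytopes, and its definition does not involve $\ve$.

\begin{theorem}\label{T:main}
Let Assumption $(H_\Q)$ hold.
\begin{enumerate}
\item[(i)] The set $Y(\ve)$ has a limit law. It is the law of $Y_\infty$ for some random lattice program.
\item[(ii)] The value $F^*(\ve)$ has a limit law on $[-\infty,+\infty]$.
\item[(iii)] If $(H_b)$ also holds, the limit law of $F^*(\ve)$ is the law of $\sup\{y : y\in Y_\infty\}$ for some random lattice program with $s=1$.
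\end{enumerate}
\end{theorem}

We precede the proof with some notation, the two quoted theorems, and three lemmas.

Put $t=1/\ve$ and $T=1/\delta$. Then $t$ has density $T/t^2$ on $(T,\infty)$, and we denote this law by $\Pr_T$. If $f$ is bounded and $\bar f(S)=S^{-1}\int_0^Sf$, integration by parts gives
\[
\int_T^\infty f(t)\,\frac{T}{t^2}\,dt=-\bar f(T)+2T\int_T^\infty\frac{\bar f(S)}{S^2}\,dS .
\]
So convergence of the time averages $\bar f(S)$ implies convergence of the expectations under $\Pr_T$, to the same limit.

We write $\sv(\Lambda)$ for the length of a shortest nonzero vector of a lattice $\Lambda$. All norms are Euclidean or Hermitian, and matrices act on exterior products in the natural way.

\begin{known}[{\cite[Theorem 2.2]{K08}}, polynomial case]\label{T:K}
For all $d,D\ge1$ there are $C_0,\alpha>0$ with the following property. Let $J$ be a bounded interval. Let $h(t)$ be a real $d\times d$ polynomial matrix of degree at most $D$, invertible on the interval concentric with $J$ and $3^d$ times as long. Suppose that $\rho>0$ and
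\[
\sup_{t\in J}|h(t)(w_1\wedge\dots\wedge w_k)|\ge\rho^k
\]
for all $k\ge1$ and all linearly independent $w_1,\dots,w_k\in\Z^d$. Then, for $0<\eta\le\rho$, the set $\{t\in J:\sv(h(t)\Z^d)<\eta\}$ has measure at most $C_0(\eta/\rho)^\alpha|J|$.
\end{known}

The usual normalization $\rho\le1$ is removed by scaling $h$. A curve $\varphi(t)$ in $\SL_d(\R)$ is \emph{non-contracting} if $\varphi(t)(v_1\wedge\dots\wedge v_k)\not\to0$ as $t\to\infty$ for all linearly independent $v_1,\dots,v_k\in\R^d$. We regard $\mathcal G$ as a group of block diagonal matrices.

\begin{known}[\cite{BSX}, case of rational functions]\label{T:BSX}
Let $\varphi(t)\in\mathcal G$, $t\ge t_0$, be a non-contracting curve whose entries are rational functions. There is a homogeneous measure $g_0\mu_L$ such that $\varphi(t)L\to g_0L$ in $\mathcal G/L$ and
\[
\frac1S\int_{t_0}^Sf(\varphi(t)\Gamma)\,dt\longrightarrow\int f\,d(g_0\mu_L)\qquad(S\to\infty)
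\]
for every bounded continuous function $f$ on $\mathcal G/\Gamma$.
\end{known}

Let $G\in\GL_N(\Q(t))$, and let $W\subset\C^N$ be a subspace with basis $w_1,\dots,w_k$. Define the integer $\deg_GW$ by
\[
|G(t)(w_1\wedge\dots\wedge w_k)|\asymp t^{\deg_GW}\qquad(t\to\infty),
\]
with $\deg_G\{0\}=0$. We call $G$ \emph{expanding} if $\deg_GW\ge1$ for every nonzero subspace $W$ spanned by rational vectors.

\begin{lemma}\label{L:exp}
If $G\in\GL_d(\Q(t))$ is expanding, then $\Pr_T\{\sv(G(t)\Z^d)<R\}\to0$ as $T\to\infty$, for every $R>0$.
\end{lemma}

\begin{proof}
Write $G=h/q$, where $h$ is a matrix over $\Z[t]$ and $q\in\Z[t]$ has degree $e$. Let $w_1,\dots,w_k\in\Z^d$ be independent. Some coordinate of $h(t)(w_1\wedge\dots\wedge w_k)$ is an integer polynomial of degree at least $ke+1$. Its leading coefficient has modulus at least one. By Chebyshev's bound, its maximum modulus on an interval $J$ with $|J|\ge4$ is at least $(|J|/4)^{ke+1}$.

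For large $S$, cut $[S,2S]$ into $3^d$ equal intervals $J$. Their dilates by the factor $3^d$ lie in $[S/2,\infty)$, where $h$ is invertible. Theorem~\ref{T:K} therefore applies with $\rho=(|J|/4)^{e+1/d}$. On $J$, the inequality $\sv(G(t)\Z^d)<R$ implies $\sv(h(t)\Z^d)=O(S^e)$. Hence it holds on a fraction $O(S^{-\alpha/d})$ of $[S,2S]$, and the claim follows.
\end{proof}

The next lemma separates the directions in which a lattice collapses from those in which it diverges. Its proof is the submodularity argument behind the Harder--Narasimhan filtration; compare \cite{Gr,BdS}.

\begin{lemma}\label{L:split}
Let $G\in\GL_N(\Q(t))$. There are $\Omega\in\GL_N(\Z)$ and $B\in\GL_N(\Q(t))$, with $B(t)\to B_\infty\in\GL_N(\Q)$, such that
\begin{equation}\label{split}
G\,\Omega=B\Delta,\qquad
\Delta=\begin{pmatrix}G_-&*&*\\0&\varphi&*\\0&0&G_+\end{pmatrix}.
\end{equation}
The diagonal blocks have sizes $d_-,d,d_+\ge0$. The matrices $G_+$ and $G_-^{-\top}$ are expanding, and $\varphi\in\SL_d(\Q(t))$ is non-contracting.
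\end{lemma}

\begin{proof}
Take a basis of $W\cap W'$ and extend it to bases of $W$ and of $W'$. The Hadamard--Fischer inequality for the Gram determinants of the images under $G(t)$ gives
\[
\deg_G(W\cap W')+\deg_G(W+W')\le\deg_GW+\deg_GW'.
\]
The function $\deg_G$ is integer valued, and it is bounded below because $G^{-1}$ grows at most polynomially. Its minimizers are closed under sums and intersections, so there is a smallest minimizer $W_-$ and a largest minimizer $W_0$.

Since $G$ has rational coefficients, every field automorphism of $\C$ preserves $\deg_G$, and hence preserves $W_-$ and $W_0$. The reduced echelon bases of these two subspaces are therefore rational. Choose $\Omega\in\GL_N(\Z)$ whose first $d_-$ columns span $W_-$ and whose first $d_-+d$ columns span $W_0$.

Apply Gaussian elimination to the rows of $G\Omega$, always choosing a pivot of largest degree in the current column. All multipliers are bounded as $t\to\infty$. This gives \eqref{split} with $B$ and $B^{-1}$ bounded, so that $B(t)$ has an invertible rational limit and does not affect degrees.

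For $W_-\subset W\subset W_0$ we have $\deg_\varphi(W/W_-)=\deg_GW-\deg_GW_-\ge0$, with equality when $W=W_0$. Thus $\det\varphi$ has a finite nonzero limit. After moving this factor from one row of $\Delta$ into $B$, the block $\varphi$ has determinant one and is non-contracting. For $W\supsetneq W_0$ we have $\deg_{G_+}(W/W_0)=\deg_GW-\deg_GW_0\ge1$. Finally, let $W\subsetneq W_-$ have annihilator $W^\perp$ in the dual of $W_-$. Jacobi's identity for complementary minors gives $\deg_{G_-^{-\top}}W^\perp=\deg_GW-\deg_GW_-\ge1$.
\end{proof}

The third lemma replaces the Slater condition. It says that the lattice points responsible for persistent contact with a hyperplane come from one fixed proper subspace.

\begin{lemma}\label{L:bdry}
Let $\varphi\in\SL_d(\Q(t))$ be non-contracting, let $\ell\ne0$ be a linear form on $\R^d$, and let $R>0$. There is a proper rational subspace $U\subset\R^d$ such that
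\[
m(t):=\min\big(\{1\}\cup\{|\ell(\varphi(t)w)| : w\in\Z^d\setminus U,\ |\varphi(t)w|\le R\}\big)
\]
satisfies $\lim_{\eta\downarrow0}\limsup_{T\to\infty}\Pr_T\{m(t)\le\eta\}=0$.
\end{lemma}

\begin{proof}
Take $g_0$ and $L$ from Theorem~\ref{T:BSX}. The subspace
\[
U_0=\{v\in\R^d:\ell(g_0hv)=0\ \ \forall h\in L\}
\]
is proper and $L$-invariant. Let $U$ be the span of $U_0\cap\Z^d$. Then $\Z^d\setminus U=\Z^d\setminus U_0$, and this set is invariant under $L\cap\Gamma$.

Identify the closed orbit $L\Gamma/\Gamma$ with $L/(L\cap\Gamma)$. For $\eta\ge0$, let $\mathcal E_\eta$ be the set of cosets of those $h\in L$ for which some $w\in\Z^d\setminus U$ satisfies
\[
|g_0hw|\le2R,\qquad|\ell(g_0hw)|\le\eta .
\]
Locally only finitely many $w$ satisfy the first inequality. Hence the sets $\mathcal E_\eta$ are closed and decrease to $\mathcal E_0$. For each $w\in\Z^d\setminus U$, the function $h\mapsto\ell(g_0hw)$ is real analytic and not identically zero on the connected group $L$, so its zero set is Haar null. Therefore $\mu_L(\mathcal E_\eta)\to\mu_L(\mathcal E_0)=0$.

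Using a local section of $\mathcal G\to\mathcal G/L$, write $\varphi(t)=g(t)h(t)$ with $h(t)\in L$ and $g(t)\to g_0$. Then $h(t)\Gamma$ has the limit law $\mu_L$. For $0<\eta<1$ and large $t$, the inequality $m(t)\le\eta$ implies $h(t)\Gamma\in\mathcal E_{2\eta}$. Since this set is closed, $\limsup_T\Pr_T\{m(t)\le\eta\}\le\mu_L(\mathcal E_{2\eta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
By a \emph{family} we mean a polyhedron $P(t)\subset\R^p\times\mathcal W$ given by finitely many weak linear inequalities over $\Q(t)$. Its projection to $\R^p$ is denoted by $Q(t)$. We order $\Q(t)$ by the sign at large $t$. Fourier--Motzkin elimination and the computation of generators can be carried out in this ordered field, and the results are valid for all large real $t$. Statements about families refer to all sufficiently large $t$. Put
\begin{align*}
Y(P,t)&=\cl\{y:(z,y)\in P(t)\text{ for some }z\in\Z^p\},\\
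Y^\circ(P,t)&=\cl\{y:(z,y)\in P(t)\text{ for some }z\in\Z^p\cap\inte Q(t)\}.
\end{align*}
For $p=0$ the two sets coincide. Setting $z=(x_j)_{j\in I}$ and $y=Cx$, and eliminating the remaining variables, we obtain a family with $Y(1/t)=Y(P,t)$. These sets depend measurably on $t$, since the event that they meet an open box is a countable union of semialgebraic sets.

Let $E\subsetneq\R^p$ be a fixed rational affine subspace. If it contains integer points, an affine parametrization of $E\cap\Z^p$ by $\Z^{\dim E}$ turns $P\cap(E\times\mathcal W)$ into a family $P|_E$ with fewer integer variables. Subspaces without integer points are ignored.

We shall use the following fact twice.

\smallskip
\noindent$(*)$ \emph{Let closed convex sets $P_n\subset\R^p\times\mathcal W$ converge to $P_\infty$ in the sense of Kuratowski. Let $(u,y)\in P_\infty$, with $u$ interior to the projection of $P_\infty$, and let $u_n\to u$. Then, for large $n$, the point $u_n$ is interior to the projection of $P_n$, and $(u_n,y_n)\in P_n$ for some $y_n\to y$.}
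\smallskip

\noindent Indeed, approximating lifts of the vertices of a simplex around $u$ shows that a fixed neighbourhood of $u$ lies in the projection of $P_n$ for large $n$. Take $(u_n',y_n')\in P_n$ tending to $(u,y)$, and put $\tau_n=|u_n-u_n'|^{1/2}+1/n$. The points $u_n''=u_n'+(u_n-u_n')/\tau_n$ tend to $u$, so $(u_n'',y_n'')\in P_n$ for some $y_n''\in\mathcal W$. Now take $y_n=(1-\tau_n)y_n'+\tau_ny_n''$.

\medskip
\noindent\emph{Step 1: integer points on the boundary.}
An integer point of $Q(t)\setminus\inte Q(t)$ satisfies one of finitely many equations $\ip{a(t)}{z}=\beta(t)$, with $0\ne a\in\Q[t]^p$ and $\beta\in\Q[t]$. If $t$ is transcendental, the equation holds coefficient by coefficient. This confines $z$ to a fixed proper rational affine subspace. By induction on $p$, there are finitely many families $P_i$ such that
\begin{equation}\label{open}
Y(P,t)=\bigcup_iY^\circ(P_i,t)\qquad\text{for all large transcendental }t .
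\end{equation}
It remains to study $Y^\circ(P,t)$. Families with $\inte Q(t)=\emptyset$ contribute nothing and are discarded.

\medskip
\noindent\emph{Step 2: unbounded families.}
Suppose that $P(t)$ is unbounded. Its recession cone has the form $\mathcal C(t)\times\{0\}$, and $\mathcal C(t)$ is generated by finitely many vectors in $\Q[t]^p$. Let $V\ne\{0\}$ be the span of their coefficient vectors. After a unimodular change of variables, $z=(z',z'')$ and $V=\{z'=0\}$. Let $P'$ be the projection of $P$ to the variables $(z',y)$. We claim that
\begin{equation}\label{kron}
Y^\circ(P,t)=Y^\circ(P',t)\qquad\text{for all large transcendental }t .
\end{equation}

The inclusion $\subset$ is clear. For the converse, consider the closure of the image of $\mathcal C(t)$ in $\R^p/\Z^p$. It is a closed subsemigroup of a compact group, hence a subgroup. Its annihilator consists of the integer vectors orthogonal to $\mathcal C(t)$. As $t$ is transcendental, these are the integer vectors orthogonal to $V$. The subgroup is therefore $(V+\Z^p)/\Z^p$.

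Let $(z',y)\in P'(t)$, with $z'$ integer and interior to the projection of $P'(t)$. Some point of $\inte Q(t)$ lies over $z'$. By convexity, there are points $(u,\hat y)\in P(t)$ with $u\in\inte Q(t)$ lying over $z'$ and $\hat y$ arbitrarily close to $y$. Since $u\in V+\Z^p$, there are $z_n\in\Z^p$ and $c_n\in\mathcal C(t)$ with $z_n-c_n\to u$. By $(*)$, for large $n$ we have $z_n-c_n\in\inte Q(t)$ and $(z_n-c_n,y_n)\in P(t)$, where $y_n\to\hat y$. Adding the recession direction $c_n$ shows that $\hat y\in Y^\circ(P,t)$. This proves \eqref{kron}. We call $P'$ the \emph{successor} of $P$.

\medskip
\noindent\emph{Step 3: normalization of a bounded family.}
Now let $P(t)$ be a polytope. Among the vertices of $Q(t)$, choose $z^0,\dots,z^p$ spanning a simplex of largest volume. Let $G\in\GL_{p+1}(\Q(t))$ be the inverse of the matrix with columns $(z^i,1)$. Let $\sigma(u)$ be the sum of the coordinates of $u\in\R^{p+1}$, and let $\Sigma=\{\sigma=1\}$. Then $\sigma(Gv)$ is the last coordinate of $v$. Put
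\[
\tilde P(t)=\{(G(t)(z,1),y):(z,y)\in P(t)\}\subset\Sigma\times\mathcal W .
\]
By Cramer's rule, the coordinates of $G(t)(z,1)$ lie in $[-1,1]$ for all $z\in Q(t)$. The vertices of $\tilde P(t)$ are thus bounded rational functions, and $\tilde P(t)$ converges to a rational polytope $\tilde P$. Its projection $\tilde Q\subset\Sigma$ contains the unit vectors, so it has nonempty interior in $\Sigma$.

Apply Lemma~\ref{L:split} to $G$. For $z\in\R^p$, write $\Omega^{-1}(z,1)=(w_-,w,w_+)$ according to the three blocks. Requiring this vector to lie in a proper rational linear subspace confines $z$ to a proper rational affine subspace, possibly empty.

If $d_+>0$, let $E_1=\{z:w_+=0\}$.

If $d_+=0$, let $\pi(u)\in\R^d$ be the second block of $B_\infty^{-1}u$. We check that $\sigma$ vanishes on $\ker\pi$. Let $\kappa$ and $\beta(t)$ consist of the first $d_-$ entries of the row vectors $\sigma G\Omega$ and $\sigma B(t)$, respectively. The vector $\kappa$ is constant and integer, and $\kappa G_-^{-1}=\beta(t)$ is bounded. Since $G_-^{-\top}$ is expanding, $\kappa=0$. Hence $\beta=0$, as required. In particular $d\ge1$. Put
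\[
\Pi=\{(\pi(u),y):(u,y)\in\tilde P\},\qquad D=\pi(\tilde Q).
\]
The polytope $D$ has dimension $d-1$. Its relative boundary, which is empty if $d=1$, is therefore covered by the kernels of finitely many nonzero linear forms $\ell_j$. Apply Lemma~\ref{L:bdry} to $\varphi$ and each $\ell_j$, with $R>\max_{\xi\in D}|\xi|$. This gives subspaces $U_j$ and functions $m_j$. Let $E_j=\{z:w\in U_j\}$.

In both cases, the \emph{successors} of $P$ are the families $P|_{E_j}$ for which $E_j$ meets $\inte Q(t)$. For such $E_j$, the interior of $E_j\cap Q(t)$ relative to $E_j$ is $E_j\cap\inte Q(t)$. Consequently $Y^\circ(P|_{E_j},t)$ is the closure of the part of $Y^\circ(P,t)$ contributed by integer points of $E_j\cap\inte Q(t)$.

\medskip
\noindent\emph{Step 4: convergence along admissible sequences.}
Start with the families in \eqref{open} and form successors repeatedly. Each successor has fewer integer variables, so we obtain a finite collection. Number its bounded members with $d_+=0$ by $k=1,\dots,K$, and denote their data by $\varphi_k,\Pi_k,D_k$.

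Call a sequence of transcendental numbers $t_n\to\infty$ \emph{admissible} if
\begin{enumerate}
\item[(a)] for every nonempty block $G_+$ or $G_-$ in the collection, $\sv(G_+(t_n)\Z^{d_+})\to\infty$ or $\sv(G_-^{-\top}(t_n)\Z^{d_-})\to\infty$, respectively;
\item[(b)] each $\varphi_k(t_n)\Z^{d_k}$ converges to a lattice $\Lambda_k$;
\item[(c)] $\liminf_nm_j(t_n)>0$ for all the functions $m_j$ in the collection.
\end{enumerate}
We claim that, along such a sequence, $Y(1/t_n)$ converges to the set \eqref{Yinf}. By \eqref{open}, it suffices to prove the following for each member $P$: the sets $Y^\circ(P,t_n)$ converge to the union of those terms of \eqref{Yinf} that belong to $P$ or to its iterated successors. We use induction on $p$.

If $P$ is unbounded, this follows from \eqref{kron}. Suppose that $P$ is bounded and $d_+>0$. The vector $G_+w_+$ is a block of $B^{-1}G(z,1)$, so it is uniformly bounded for $z\in Q(t)$. By (a), for large $n$ every integer point of $Q(t_n)$ has $w_+=0$. Thus $Y^\circ(P,t_n)$ equals the corresponding set of the successor, or is empty if there is none.

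Suppose finally that $P$ is bounded and $d_+=0$. Let $\Lambda$ be the limit in (b), and let $Y_P$ be the term of \eqref{Yinf} that belongs to $P$. The covering radius of a lattice, multiplied by the shortest length in its dual, is bounded in terms of the dimension \cite{Ba}. By (a), the covering radius of $G_-(t_n)\Z^{d_-}$ tends to zero. The triangular form \eqref{split} now shows that $\Delta(t_n)\Z^{p+1}\to\R^{d_-}\times\Lambda$. Hence
\begin{equation}\label{chab}
G(t_n)\Z^{p+1}\longrightarrow\pi^{-1}(\Lambda)
\end{equation}
in the sense of Kuratowski.

\emph{Lower limit.} Let $(u,y)\in\tilde P$, with $u\in\ri\tilde Q$ and $\pi(u)\in\Lambda$. By \eqref{chab}, there are $u_n\in G(t_n)\Z^{p+1}$ tending to $u$. The integers $\sigma(u_n)$ tend to $1$, so eventually $u_n=G(t_n)(z_n,1)$ with $z_n\in\Z^p$. Applying $(*)$ in $\Sigma$ gives $y\in\liminf Y^\circ(P,t_n)$.

Now let $y\in Y_P$ be arbitrary. Then $(u,y)\in\tilde P$ for some $u$ with $\pi(u)\in\Lambda\cap\ri D$. Since $\ri D=\pi(\ri\tilde Q)$, there is $(\hat u,\hat y)\in\tilde P$ with $\hat u\in\ri\tilde Q$ and $\pi(\hat u)=\pi(u)$. The preceding argument applies to every point of the open segment between $(\hat u,\hat y)$ and $(u,y)$. The lower limit is closed, so it contains $y$. It also contains the limits of the successors, whose sets are contained in $Y^\circ(P,t_n)$.

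\emph{Upper limit.} Along a subsequence, let $(z_n,y_n)\in P(t_n)$, with $z_n\in\Z^p\cap\inte Q(t_n)$ and $y_n\to y$. We may assume that $G(t_n)(z_n,1)\to u$. Then $\xi=\pi(u)$ lies in $\Lambda$ by \eqref{chab}, and $(\xi,y)\in\Pi$. If $\xi\in\ri D$, then $y\in Y_P$.

Otherwise $\ell_j(\xi)=0$ for some $j$. Let $w_n$ be the second block of $\Omega^{-1}(z_n,1)$. Then $\varphi(t_n)w_n\to\xi$, so $\ell_j(\varphi(t_n)w_n)\to0$, and $|\varphi(t_n)w_n|\le R$ for large $n$. By (c), eventually $w_n\in U_j$, that is, $z_n\in E_j$. Hence $y$ belongs to the limit of the successor $P|_{E_j}$. This completes the induction.

\medskip
\noindent\emph{Step 5: convergence in law.}
The block diagonal curve $(\varphi_1,\dots,\varphi_K)$ is non-contracting. It is enough to check this for two blocks. Given $W\subset\R^{d_1}\oplus\R^{d_2}$, let $W_1=W\cap\R^{d_1}$ and let $W_2$ be the projection of $W$ to $\R^{d_2}$. Extend a basis of $W_1$ to a basis of $W$. The exterior product of its image has a component of order $t^{\deg_{\varphi_1}W_1+\deg_{\varphi_2}W_2}$, and this exponent is nonnegative. By Theorem~\ref{T:BSX}, the tuple $(\varphi_k(t)\Z^{d_k})_k$ has a homogeneous limit law. Together with the polytopes $\Pi_k$, it defines a random lattice program.

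Let $T_n\to\infty$, and let $t_n$ have law $\Pr_{T_n}$. Form the random vector $Z_n$ consisting of $1/t_n$, the tuple of lattices, the reciprocals of the lengths in (a), and the numbers $m_j(t_n)\in[0,1]$. The reciprocals tend to zero in probability by Lemma~\ref{L:exp}. So the laws of $Z_n$ are tight, and a subsequence converges. By Lemma~\ref{L:bdry}, the limits of the $m_j(t_n)$ are almost surely positive.

By Skorokhod's representation theorem, we may assume that this subsequence converges almost surely. Each $Z_n$ remains the same Borel function of its first coordinate, and $t_n$ is almost surely transcendental. Thus $(t_n)$ is almost surely admissible, and Step~4 gives $Y(1/t_n)\to Y_\infty$. The law of $Y_\infty$ depends neither on $(T_n)$ nor on the subsequence. This proves (i).

Add to \eqref{P} a free variable $y\le\ip{c(\ve)}{x}$, and apply (i) to the output $y$. Then
\[
\max\big(Y(\ve)\cup\{-M\}\big)=\max\{-M,\min\{F^*(\ve),M\}\}.
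\]
The left side is a continuous function of $Y(\ve)$. So this truncation of $F^*(\ve)$ has a limit law for every rational $M>0$. Every continuous function on $[-\infty,+\infty]$ is the uniform limit of its compositions with the truncations, and (ii) follows. Under $(H_b)$ we have $F^*(\ve)=\sup Y(\ve)$ for large $M$ and small $\ve$, which gives (iii).
\end{proof}

Since the class of programs is closed under rescaling, the theorem also describes lower order terms.

\begin{corollary}\label{C:gap}
Let $(H_\Q)$ hold. Then the set $\{\ve>0:\theta(\ve)\ne\emptyset\}$ has a one-sided Lebesgue density at $0$. Moreover, for all $\rho\in\Q(\ve)$ and $k\in\Z$, the function $\ve^k(F^*(\ve)-\rho(\ve))$ has a limit law on $[-\infty,+\infty]$. In particular, if the linear relaxation has a finite value for small $\ve$, the integrality gap multiplied by any $\ve^k$ has a limit law.
\end{corollary}

\begin{proof}
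Apply Theorem~\ref{T:main}(ii), first with $c=0$, and then with the objective $\ve^k(\ip{c(\ve)}{x}-\rho(\ve)x_0)$, where $x_0=1$ is a new variable. For small $\ve$, a finite value of the relaxation is given by a fixed basis \cite{J73}, and so belongs to $\Q(\ve)$.
\end{proof}

\section{Sharpness of the result}\label{S:sharp}

The first example shows that the limit can be random, and that integer values of $1/\ve$ need not detect it.

\begin{example}\label{ex:farey}
Let
\[
f(\ve)=\min\{y : |q-\ve m|\le\ve^2y,\ 1\le q\le1/\ve,\ m,q\in\Z\}.
\]
Thus $f$ is the minimum of $t|qt-m|$ over $1\le q\le t$ and $m\in\Z$. It vanishes whenever $t$ is an integer, and $f\le1$ by Dirichlet's theorem.

Fix $0<a<1/2$. Then $f\le a$ exactly when $t$ lies within $a/(qt)$ of a reduced fraction with denominator $q\le t$. For $t\in[k,k+1]$ and large $k$, these neighbourhoods are disjoint, since distinct fractions differ by at least $1/(qq')$. With $\phi$ denoting Euler's function, their total length is asymptotic to $(2a/k)\sum_{q\le k}\phi(q)/q$. Hence
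\[
\lim_{T\to\infty}\Pr\nolimits_T\{f\le a\}=\frac{12a}{\pi^2}.
\]
\end{example}

The second shows that Haar-random lattices of every dimension occur.

\begin{example}
Let $d\ge2$, and let $N_1,\dots,N_m$ be the off-diagonal $d\times d$ matrix units. Put
\[
\varphi(t)=(\mathrm{Id}+t^{3}N_1)(\mathrm{Id}+t^{9}N_2)\cdots(\mathrm{Id}+t^{3^m}N_m).
\]
By Shah's theorem \cite{S94}, a polynomial curve through the identity equidistributes in the orbit of a closed subgroup that contains the curve. The Lie algebra of this subgroup contains all the coefficients of $\varphi'\varphi^{-1}$. The term of $\varphi'\varphi^{-1}$ obtained by differentiating the $i$th factor involves only degrees from $3^i-1$ to $2\cdot3^i-2$. So the coefficient of $t^{3^i-1}$ is $3^iN_i$, and the subgroup is $\SL_d(\R)$.

A Haar-random lattice $\Lambda$ almost surely avoids the boundary of $\mathcal W=[-M,M]^d$. For the constraints $y=\varphi(1/\ve)w$, $w\in\Z^d$, the limit law of $Y(\ve)$ is therefore that of $\Lambda\cap\mathcal W$.
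\end{example}

The third shows that $(H_\Q)$ cannot be weakened to allow algebraic coefficients.

\begin{example}
Consider the constraints $|q\sqrt2-m|\le\ve/2$ and $1\le q\le1/\ve$, with $m,q\in\Z$. They imply $|m^2-2q^2|\le\sqrt2+1/2<2$. So $(m,q)$ is one of the Pell pairs given by $m_k+q_k\sqrt2=(1+\sqrt2)^k$. The feasible values of $t$ form the intervals $[q_k,(\sqrt2+o(1))q_k]$, and $q_{k+1}/q_k\to1+\sqrt2$.

Along $T=q_k$, the probability of feasibility tends to a number $a>0$. Along $T=\sqrt2q_k$, it tends to $a\sqrt2/(1+\sqrt2)$. Hence the optimal value for the objective $c=0$ has no limit law.
\end{example}

Finally, no effective regularity condition can characterize the programs that have an ordinary limit. The device of storing integers in fractional parts is familiar from the theory of generalized polynomials; see \cite{Le}.

\begin{theorem}\label{T:undec}
No algorithm decides whether $\lim_{\ve\downarrow0}F^*(\ve)$ exists for a given problem \eqref{P} with data affine in $\ve$ and rational coefficients. This holds even for problems with $F^*(\ve)\in\{0,1\}$ for all $\ve>0$.
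\end{theorem}

\begin{proof}
Consider systems in nonnegative integers $a_1,\dots,a_k$ that consist of the equation $a_1=1$ and equations of the forms $a_i+a_j=a_l$ and $a_ia_j=a_l$. Their solvability is undecidable \cite{Mat}.

Given such a system, we maximize $\beta\in\{0,1\}$ under the following constraints, where $t=1/\ve$ and all unknowns are integers. We keep the additive equations, and require $a_1=\beta$, $0\le a_i\le t$ and
\begin{align}
|\beta t^{6i}-m_i-a_it^{-3}|&\le t^{-5}&&\text{for each }i,\label{u1}\\
|a_jt^{6i}-n_{ijl}-a_lt^{-3}|&\le t^{-4}&&\text{for each equation }a_ia_j=a_l.\label{u2}
\end{align}
These constraints are linear in the unknowns, and can be put in the form \eqref{P} with affine data. The zero vector is feasible, so $F^*\in\{0,1\}$.

Suppose that $\beta=1$ is feasible for some $t\ge3$. Multiplying \eqref{u1} by $a_j$ and comparing with \eqref{u2}, we get
\[
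|(a_jm_i-n_{ijl})+(a_ia_j-a_l)t^{-3}|\le2t^{-4}.
\]
Since $|a_ia_j-a_l|\le t^2$, the integer $a_jm_i-n_{ijl}$ has modulus less than one, and so vanishes. Then $|a_ia_j-a_l|\le2/t<1$, and $a$ solves the system. Thus, for an unsolvable system, $F^*(\ve)=0$ for all $\ve\le1/3$.

Conversely, let $a$ be a solution, and put $f_i(t)=t^{6i}-a_it^{-3}$. For large $S$ we have $S^{6i-1}\le f_i'\le C_1S^{6i-1}$ on $[S,2S]$, with $C_1$ independent of $S$. Starting from $t_0=S$, choose
\[
t_i\in[t_{i-1},\,t_{i-1}+S^{1-6i}]\quad\text{such that}\quad m_i:=f_i(t_i)\in\Z .
\]
For $t=t_k$ we have $0\le t-t_i\le2S^{-5-6i}$. Hence $|f_i(t)-m_i|\le2C_1S^{-6}\le t^{-5}$ when $S$ is large. So \eqref{u1} holds with $\beta=1$, and \eqref{u2} holds with $n_{ijl}=a_jm_i$. Therefore $F^*(\ve)=1$ for arbitrarily small $\ve$.

On the other hand, if $t\ge3$ is an integer, \eqref{u1} fails for $i=1$ and $a_1=\beta=1$, so $F^*(1/t)=0$. The limit thus exists if and only if the system has no solution.
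\end{proof}

\section{Application to Markov Decision Processes}\label{S:mdp}

Consider an MDP with states $i=1,\dots,N$, finitely many actions $a$ in each state, rewards $r_{ia}$ and transition probabilities $p_{iaj}$. Let $\ve>0$ be the interest rate, and let $\gamma_j>0$ be weights. In \cite{AFGS} the normalized discounted value $v$ is obtained by minimizing $\sum_j\gamma_jv_j$ subject to $\sum_j[(1+\ve)\delta_{ij}-p_{iaj}]v_j\ge\ve r_{ia}$.

Suppose that the unnormalized values $w=v/\ve$ must be recorded in whole units, as in fixed-point arithmetic. The problem becomes
\begin{equation}\label{disc}
\min\sum_j\gamma_j\,\ve w_j\quad\text{s.t.}\quad
\sum_j[(1+\ve)\delta_{ij}-p_{iaj}]w_j\ge r_{ia}\ \ \forall(i,a),\quad w\in\Z^N .
\end{equation}
Its feasible set is closed under componentwise minima and contains the constant vector with entries $\lceil\max r/\ve\rceil$. The constraints at a smallest coordinate show that $\ve w_j\ge\min r$ for every feasible $w$ and every $j$. Hence there is a least feasible vector $w^*(\ve)$. It is optimal for all weights, and
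\begin{equation}\label{bound}
\min r\le\ve w_j^*(\ve)\le\max r+\ve .
\end{equation}
This vector is the least fixed point of the Bellman operator rounded upwards. It is also the best upper bound on the discounted values that an integer solution of the Bellman inequalities can certify.

Rounding errors accumulate over about $1/\ve$ periods, so they need not disappear after normalization. The relevant limit is the Hordijk--Kallenberg program with integer bias variables:
\begin{equation}\label{aver}
\begin{array}{l}
\displaystyle\min\sum_j\gamma_jg_j\quad\text{s.t.}\quad\sum_j[\delta_{ij}-p_{iaj}]g_j\ge0\ \ \forall(i,a),\\[10pt]
\displaystyle g_i+\sum_j[\delta_{ij}-p_{iaj}]u_j\ge r_{ia}\ \ \forall(i,a),\qquad g\in\R^N,\ u\in\Z^N .
\end{array}
\end{equation}

\begin{theorem}\label{T:mdp}
\begin{enumerate}
\item[(i)] Suppose that the rewards and transition probabilities belong to $\Q(\ve)$. Then $\ve^k(w_i^*(\ve)-\rho(\ve))$ has a limit law on $[-\infty,+\infty]$ for every state $i$, every $k\in\Z$ and every $\rho\in\Q(\ve)$.
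\item[(ii)] Suppose that they are rational constants. Then $\ve w^*(\ve)$ converges, as $\ve\downarrow0$, to the componentwise least vector $g$ that is feasible in \eqref{aver}. In particular, the optimal value of \eqref{disc} tends to that of \eqref{aver}.
\end{enumerate}
\end{theorem}

\begin{proof}
The number $w_i^*(\ve)$ is the minimum of $w_i$ over the feasible set of \eqref{disc}. So (i) follows from Corollary~\ref{C:gap}.

For (ii), let $\mathcal M$ be the rational matrix with entries $\delta_{ij}-p_{iaj}$, whose rows are indexed by $(i,a)$. The constraints of \eqref{disc} read $(\mathcal Mw)_{ia}+\ve w_i\ge r_{ia}$.

Let $(g,u)$ be feasible in \eqref{aver}, and let $\eta>0$. The rational cone $\{x:\mathcal Mx\ge0\}$ contains $g+2\eta\mathbf1$. It therefore contains a rational vector $g'$ with $g+\eta\mathbf1\le g'\le g+3\eta\mathbf1$. Choose an integer $q\ge1$ with $qg'\in\Z^N$, and put
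\[
w=u+\lfloor1/(q\ve)\rfloor\,qg' .
\]
Then $\mathcal Mw\ge\mathcal Mu$ and $\ve w\to g'$, so $w$ is feasible in \eqref{disc} for small $\ve$. Letting $\eta\downarrow0$, we obtain, componentwise,
\begin{equation}\label{up}
\limsup_{\ve\downarrow0}\ve w^*(\ve)\le g .
\end{equation}

By \eqref{bound}, cluster points of $\ve w^*(\ve)$ exist. Let $\ve_nw^*(\ve_n)\to\bar g$ with $\ve_n\downarrow0$. Multiplying the constraints by $\ve_n$ and passing to the limit gives $\mathcal M\bar g\ge0$. The entries of $\mathcal Mw^*(\ve_n)$ are bounded below and have a common denominator. After passing to a subsequence, each entry is either constant or tends to $+\infty$.

Take $u=w^*(\ve_n)$ for one large $n$. The inequality $\bar g_i+(\mathcal Mu)_{ia}\ge r_{ia}$ holds in the constant rows by passage to the limit, and in the other rows because $n$ is large. Thus every cluster point is feasible in \eqref{aver}. By \eqref{up}, every cluster point is at most every feasible $g$. So the cluster point is unique and is the least feasible vector.
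\end{proof}

Both parts are visible in very small examples. For a deterministic cycle of two states with rewards $1$ and $0$, the average reward is $1/2$. Program \eqref{aver} requires $g_1=g_2\ge\max\{1-k,k\}$ for an integer $k=u_1-u_2$, so the normalized rounded values tend to $1$. For one absorbing state with reward $1$, we have $w^*(\ve)=\lceil1/\ve\rceil$. The rounding error $w^*(\ve)-1/\ve$ has no limit, and its limit law is uniform on $[0,1]$. Part (i) shows that such a law exists at every scale $\ve^k$, also when the transition probabilities are themselves singularly perturbed within $\Q(\ve)$.

\end{document}
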